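# Identification of sampled stationary diffusions with regular tails: aliasing is either Gaussian or rotational

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary diffusion in $\mathbb R^p$, $p\ge2$, is observed at a fixed sampling mesh. Different Ornstein–Uhlenbeck processes, even with different diffusion matrices, can then produce data with the same law. We determine all such ambiguities among nonlinear, non-reversible diffusions with regular tails. In this class the coefficients are smooth, the diffusion matrix is uniformly elliptic and tends to a constant at a polynomial rate, the drift grows at most linearly, and each differentiation improves the bounds at infinity by a factor $|x|^{-1}$. We prove that the diffusion matrix is identified at every mesh, unless a change of variables turns the process into an Ornstein–Uhlenbeck process. Apart from that exception, the drift is identified if and only if the generator has no continuous isometric symmetry, a condition which does not involve the mesh. For constant noise we obtain a sufficient condition in terms of the gradient of the stationary density alone. Strong consistency of a kernel-type estimator over compact parameter sets follows.

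**Keywords** Aliasing · Identification · Ergodic diffusion · Sampling mesh · Kernel estimation · Function derivative · Ornstein–Uhlenbeck process

## 1 Introduction

Kernel methods for dependent data are often applied to a continuous time process recorded on a grid. Blanke and Pumo (2003) and Amorino and Gloter (2022) studied how the grid affects density estimation. Bouzebda et al. (2022) considered kernel estimators of the derivatives of densities and regression functions for stationary ergodic sequences, and selected the sampling mesh numerically for Ornstein–Uhlenbeck (OU) processes. A more basic question lies behind this choice. If all the estimated functions were known exactly, would they determine the process, and would the answer depend on the mesh?

This is the aliasing problem. For linear systems it was analysed by Phillips (1973) and Hansen and Sargent (1983); see also Kessler and Rahbek (2004). Hansen and Scheinkman (1995) took it up for nonlinear Markov processes. They observed that it disappears among reversible processes, and they introduced moment conditions expressing that the generator commutes with the transition operator. Reversibility underlies the scalar theory of Hansen et al. (1998) and Gobet et al. (2004), and the multidimensional results of Nickl (2024) on reflected diffusions. Crommelin and Vanden-Eijnden (2011) fit non-reversible generators numerically to estimated eigenpairs. We know of no published classification of aliases for nonlinear, non-reversible diffusions in $\mathbb R^p$.

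The bivariate process underlying the simulations of Bouzebda et al. (2022) shows what can go wrong. It solves $dX_t=-X_t\,dt+\sqrt2\,dW_t$. For a mesh $\delta>0$ and $|\kappa|<1$, put

$$
A=\begin{pmatrix}-1+\kappa&-\nu\\ \nu&-1-\kappa\end{pmatrix},\qquad \nu^2=\kappa^2+\frac{4\pi^2}{\delta^2},\qquad a=\begin{pmatrix}1-\kappa&0\\0&1+\kappa\end{pmatrix}. \tag{1}
$$

Then $e^{\delta A}=e^{-\delta}I$ and $A+A^\top+2a=0$. Hence the stationary solution of $dZ_t=AZ_t\,dt+\sqrt{2a}\,dW_t$ has the same law on the grid as $X$. However fine the mesh, not even the diffusion matrix is identified. When the drift is unbounded, its non-reversible part cannot be treated as a lower order perturbation.

We show that, for coefficients with regular tails (conditions (D.1)–(D.2) below), this loss of the diffusion matrix occurs only for OU processes and their images under a change of variables. Every other alias is obtained by adding to the drift a vector field which generates isometries. We deduce this from a stronger theorem, which describes the differential operators of comparable growth that commute with the transition operator.

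The proof examines regression functions with responses $e^{R\eta\cdot y}$ for large $R$. It borrows the logarithmic transformation of Fleming (1978), the vanishing viscosity estimate of Crandall and Lions (1984), and the idea of probing at high velocity from inverse scattering (Enss and Weder 1995). Its geometric part uses asymptotic momenta and phase functions from long-range scattering (Isozaki and Kitada 1985; Dereziński and Gérard 1997). Its algebraic part uses operators familiar from finite-dimensional filtering (Beneš 1981; Yau 1994).

Section 2 sets up the problem and Sect. 3 states the classification. Section 4 gives the statistical applications, and Sect. 5 lists what remains open. The proofs are in Sect. 6.

## 2 Problem formulation and estimation

Let $p\ge2$. We consider the diffusion and its generator

$$
dX_t=b(X_t)\,dt+\sqrt{2a(X_t)}\,dW_t,\qquad L=a:D^2+b\cdot\nabla ,
$$

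where $a:D^2=\sum a_{ij}\partial_i\partial_j$. Put $P_t\psi(x)=\mathbb E_x\psi(X_t)$. In the stationary regime, the law of $X_0,X_\delta,\dots,X_{n\delta}$ is described by the marginal density $f$ and the regression functions

$$
m(x,\psi)=\mathbb E(\psi(X_\delta)\mid X_0=x)=P_\delta\psi(x).
$$

A generator $\tilde L\ne L$ is an *alias* of $L$ if $\tilde P_\delta=P_\delta$. Both $L$ and its aliases solve the equations

$$
Q\,m(\cdot,\psi)=m(\cdot,Q\psi), \tag{2}
$$

which are linear in the unknown operator $Q$. This is the commutation relation of Hansen and Scheinkman (1995), written in terms of derivatives of regression functions.

We identify a vector field $w$ with the operator $w\cdot\nabla$. It is a *Killing field* if its flow consists of isometries of the Riemannian metric $g=a^{-1}$. For a real matrix $A$, put

$$
L_A=-\tfrac12(A+A^\top):D^2+(Az)\cdot\nabla .
$$

If $A+A^\top$ is negative definite, $L_A$ generates an OU process with standard normal invariant law. Every nondegenerate stationary OU process takes this form in suitable affine coordinates. We call $X$ a *transformed OU process* if $L$ has this form in the coordinates $z=\Phi(x)$, for some smooth diffeomorphism $\Phi$ of $\mathbb R^p$.

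### 2.1 Kernel-type estimation

For a probability density $K$ and bandwidths $h_n>0$, the estimators considered by Bouzebda et al. (2022) become

$$
r_n(\psi;x)=\frac1{nh_n}\sum_{i=1}^n\psi(X_{i\delta})\,K\Big(\frac{x-X_{(i-1)\delta}}{h_n^{1/p}}\Big),\qquad f_n(x)=r_n(1;x).
$$

Take a countable family of functions in $C_c^\infty$, bounded by one, whose span is dense in $C_0(\mathbb R^p)$. Let $(\chi_k,\psi_k)$ enumerate all pairs of its members. For candidate coefficients $\vartheta$ with regression functions $m_\vartheta$, set

$$
M_n(\vartheta)=\sum_{k\ge1}2^{-k}\Big|\int\chi_k(x)\{r_n(\psi_k;x)-m_\vartheta(x,\psi_k)f_n(x)\}\,dx\Big|.
$$

We denote by $(\hat a_n,\hat b_n)$ a measurable minimizer of $M_n$ over the set $\Theta$ of Sect. 4.

## 3 Assumptions and main results

Write $\langle x\rangle=(1+|x|^2)^{1/2}$. Let $\mathcal S^k$ be the class of smooth scalar, vector or matrix functions $\phi$ such that $|\partial^\alpha\phi(x)|\le C_\alpha\langle x\rangle^{k-|\alpha|}$ for every multi-index $\alpha$. We use the following conditions.

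**(D.1)** The matrix $a(x)$ is symmetric and positive definite for all $x$. There are a positive definite constant matrix $a_\infty$ and $\epsilon\in(0,1)$ such that $a-a_\infty\in\mathcal S^{-\epsilon}$.

**(D.2)** The drift $b$ belongs to $\mathcal S^1$.

**(D.3)** The diffusion has an invariant probability measure $\mu$.

Aliases are always taken among generators satisfying (D.1)–(D.2), with their own $a_\infty$, $\epsilon$ and constants.

### 3.1 Comments on the conditions

On a bounded region, (D.1)–(D.2) require only smoothness and ellipticity. Nothing is assumed small or known, and the mesh is arbitrary. Condition (D.2) covers linear drifts, their smooth rapidly decreasing perturbations, bounded drifts such as $-x/\langle x\rangle$, and all smooth drifts that are positively homogeneous of degree one outside a ball.

It excludes superlinear drifts and coordinatewise nonlinearities such as $\tanh x_1$. Some restriction of the latter kind is necessary. Append to example (1) an independent coordinate with constant noise and drift $-2x_3+\sin x_3$. All derivatives of the drift are bounded and the diffusion matrix is not identified. Yet the process is not a transformed OU process, because a diffeomorphism between two constant metrics is affine.

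### 3.2 Operators commuting with the transition operator

Let $\mathcal E$ be the space of smooth functions all of whose derivatives, including that of order zero, grow at most exponentially. Let $\mathfrak g$ be the space of real differential operators of any finite order

$$
Q=\sum_{|\alpha|\ge1}c_\alpha\partial^\alpha,\qquad c_\alpha\in\mathcal S^{2-|\alpha|}, \tag{3}
$$

which satisfy (2) for all $\psi\in\mathcal E$. Let $\mathfrak k$ be the space of Killing fields whose flows commute with $P_\delta$.

**Theorem 1** *Assume (D.1)–(D.3) and let $\delta>0$. Every element of $\mathfrak g$ has order at most two, and at least one of the following holds.*

*(i) In suitable global coordinates $L=L_A$, and every element of $\mathfrak g$ equals $L_M$ for a matrix $M$ commuting with $e^{\delta A}$.*

*(ii) We have $\mathfrak g=\mathbb RL\oplus\mathfrak k$, and there is $V\in\mathfrak k$ such that $L_0=L-V$ commutes with every element of $\mathfrak k$.*

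**Remark 1** If $X$ is not a transformed OU process and $\mathfrak k=0$, the linear equations (2) determine $L$ among the operators (3), up to a constant factor.

### 3.3 Classification of aliases

**Theorem 2** *Let $L$ satisfy (D.1)–(D.3), let $\tilde L$ satisfy (D.1)–(D.2), and let $\delta>0$. Then $\tilde P_\delta=P_\delta$ if and only if at least one of the following holds.*

*(G) In one common system of global coordinates, $L=L_A$ and $\tilde L=L_{\tilde A}$ with $e^{\delta A}=e^{\delta\tilde A}$.*

*(R) We have $\tilde a=a$, $L=L_0+V$ and $\tilde L=L_0+\tilde V$, where $V$ and $\tilde V$ are Killing fields which commute with $L_0$ and whose flows coincide at time $\delta$.*

**Corollary 1** *Assume (D.1)–(D.3), and suppose that $X$ is not a transformed OU process. At every mesh, all aliases of $L$ have diffusion matrix $a$. An alias exists if and only if some nonzero Killing field commutes with $L$. In particular, $L$ is identified either at every mesh or at none.*

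## 4 Application to density derivatives and kernel estimation

For constant noise, identification can be certified from the first derivatives of the marginal density.

**Corollary 2** *Assume (D.1)–(D.3) with $a$ constant. If the $p(p+1)$ functions*

$$
\partial_if(x),\qquad x_j\,\partial_if(x),\qquad 1\le i,j\le p,
$$

*are linearly independent, then $L$ has no alias at any mesh. When $p=2$, an alias can exist only if $f$ is elliptically symmetric.*

**Remark 2** Let $a=I$ and $b=(I+M)\nabla\log f$, where $\log f\in\mathcal S^2$ and $M$ is antisymmetric. In the plane, this process is identified whenever $f$ is not elliptically symmetric. This holds however large $M$ is, so the process may circulate many times between two observations.

Let $\Theta$ be the set of pairs satisfying (D.1)–(D.2) with a prescribed $\epsilon$, prescribed constants $C_\alpha$, and prescribed positive lower and upper bounds on the eigenvalues of $a$.

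**Theorem 3** *Let $X$ be stationary with $(a,b)\in\Theta$, and suppose that it is not a transformed OU process. Fix $\delta>0$ and let $h_n\to0$. Then, almost surely, $\hat a_n\to a$ locally uniformly with all derivatives. If no nonzero Killing field commutes with $L$, then $\hat b_n\to b$ in the same sense.*

## 5 Concluding remarks

Under (D.1)–(D.3), the linear model is exceptional. Up to a change of variables, it is the only model whose diffusion matrix can be aliased, and the only one whose identifiability can depend on the mesh.

We have not treated superlinear drifts, degenerate noise, or diffusion matrices without a limit at infinity, and we give no convergence rates. For general Lipschitz drifts, the example of Sect. 3.1 shows that a classification would have to allow for Gaussian factors.

## 6 Mathematical developments

Conditions (D.1)–(D.2) hold throughout. After rescaling time and changing coordinates linearly, we may take $\delta=1$ and $a_\infty=I$. We write $P=P_1$.

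For a symmetric matrix field $\sigma$, put $\sigma(x,\xi)=\xi^\top\sigma(x)\xi$. The Poisson bracket is $\{F,G\}=\nabla_\xi F\cdot\nabla_xG-\nabla_xF\cdot\nabla_\xi G$, and $(Dv)_{ij}=\partial_jv_i$. The metric $g$, with distance $d$, is uniformly equivalent to the Euclidean one. Its Christoffel symbols are in $\mathcal S^{-1-\epsilon}$ and its curvature is in $\mathcal S^{-2-\epsilon}$. The standard facts used about isometries and Killing fields are in Kobayashi and Nomizu (1963).

### 6.1 Preliminary lemmas

On bounded time intervals, the distance from $X_t$ to the solution of $\dot x=b(x)$ has Gaussian tails, uniformly in the starting point, and

$$
\mathbb E_xe^{\lambda|X_t|}\le C\ex\!\mathrm{p}\big(C\lambda\langle x\rangle+C\lambda^2t\big),\qquad\lambda\ge0. \tag{4}
$$

The derivatives of the stochastic flow have bounded moments (Kunita 1990, Chap. 4). Hence $P_t$ maps $\mathcal E$ into $\mathcal E$ and $C_c^\infty$ into the Schwartz space, and $\partial_tP_t\psi=LP_t\psi=P_tL\psi$ on $\mathcal E$. In particular $L$ and its aliases belong to $\mathfrak g$.

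The transition densities are smooth and positive. Under (D.3), Doob's theorem gives $P_t(x,\cdot)\to\mu$ for every $x$ (Da Prato and Zabczyk 1996, Theorem 4.2.1). Thus $\mu$ is the only $P$-invariant probability measure, and the sampled chain is ergodic.

Finally, **$\mathfrak g$ is closed under commutators**. In each term of a commutator at least one derivative falls on a coefficient. This lowers both the order of the term and the growth of its coefficient by one, so (3) is preserved.

**Lemma 1** *For every $t>0$, the operator $P_t$ is injective on $C_c^\infty$.*

**Proof** We follow the argument of Bardos and Tartar (1973) in $L^2(dx)$. Write $L=-\mathsf A+\mathsf B+c$, where $\mathsf A=-\operatorname{div}(a\nabla)$, the operator $\mathsf B$ is skew-symmetric of first order, and $c$ is bounded. Integration by parts gives $|\langle\mathsf Au,\mathsf Bu\rangle|\le C\|u\|_{H^1}^2$.

Let $u=P_t\psi$ with $\psi\neq0$, and put $E=\|u\|^2$ and $N=\langle\mathsf Au,u\rangle/E$. As long as $E>0$,

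$$
N'E=-2\|(\mathsf A-N)u\|^2+2\langle\mathsf Au,\mathsf Bu\rangle+2\langle(\mathsf A-N)u,cu\rangle\le C(1+N)E .
$$

So $N$ stays bounded in finite time. Since $E'\ge-C(1+N)E$, the function $E$ never vanishes. □

We write geodesics as solutions of $\dot x=2a(x)\xi$, $\dot\xi=-\nabla_xa(x,\xi)$. Let $\mathcal O$ be the set of initial data whose forward geodesic is unbounded.

**Lemma 2**

*(i) The set $\mathcal O$ is open, and $\Xi=\lim_{t\to\infty}\xi(t)$ exists on it. The map $\Xi$ is smooth and positively homogeneous of degree one in $\xi$. Moreover $x(t)/t\to2\Xi$, $a=|\Xi|^2$ and $\{\Xi_i,\Xi_j\}=0$.*

*(ii) Let $\mathcal U=\{x:x_1+|x|/4>r\}$ with $r$ large. If $x\in\mathcal U$ and $|\xi-e_1|\le1/2$, then $(x,\xi)\in\mathcal O$ and $|\Xi-\xi|+|\partial_\xi\Xi-I|\le C|x|^{-\epsilon}$.*

*(iii) If $\rho\ge1$ and $|x|,|y|\le\rho$, then $|d(x,y)-|x-y||\le C\rho^{1-\epsilon}$.*

*(iv) Every Killing field belongs to $\mathcal S^1$.*

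**Proof** Along a geodesic, $|\xi(t)|$ is comparable to $|\xi(0)|$, and $(|x|^2)''\ge|\dot x|^2$ outside a large ball. An unbounded geodesic has $x\cdot\dot x>0$ at some point outside that ball, which is an open condition. Hence $\mathcal O$ is open and, locally uniformly on $\mathcal O$,

$$
\langle x(t)\rangle\ge c(\rho+t) \tag{5}
$$

with $\rho=1$.

In case (ii), (5) holds with $\rho=|x|$ and a fixed $c$ as long as $|\dot x-2e_1|\le3/2$, because the angle between $x$ and $x(t)-x$ stays away from $\pi$. Then $|\xi(t)-\xi|\le C|x|^{-\epsilon}$, so for large $r$ the velocity bound persists for all time.

Let $Y$ and $Z$ be derivatives of $x(t)$ and $\xi(t)$ with respect to the initial data. By (5),

$$
|\dot Y|\le C|Z|+C(\rho+t)^{-1-\epsilon}|Y|,\qquad
|\dot Z|\le C(\rho+t)^{-1-\epsilon}|Z|+C(\rho+t)^{-2-\epsilon}|Y|.
$$

The first inequality gives $|Y(t)|\le C(|Y(0)|+t\sup_{[0,t]}|Z|)$. By Gronwall's lemma, the second then shows that $Z$ is bounded and $|\dot Z|\le C(\rho+t)^{-1-\epsilon}$. By induction, higher derivatives solve the same system with sources $O(\langle t\rangle^{-\epsilon})$ and $O(\langle t\rangle^{-1-\epsilon})$. Thus $\xi(t)$ converges locally uniformly with all derivatives. The identities $\{\xi_i(t),\xi_j(t)\}=0$ pass to the limit, and (i) and (ii) follow.

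A segment or a minimizing geodesic has length at most $C2^j$ inside the ball $|x|\le2^j$. Summing the differences between its two lengths over dyadic annuli gives (iii).

For a Killing field $w$, the second covariant derivative is a contraction of the curvature with $w$. Gronwall's lemma along rays shows that the first derivative is bounded. Differentiating the same identity repeatedly gives (iv). □

### 6.2 Regression functions of exponential responses

Fix $\eta\ne0$. For $R\ge4$ and $0\le t\le2$, put

$$
u(t,x)=\mathbb E_xe^{R\eta\cdot X_t},\qquad\ell=\log u .
$$

Constants may depend on $\eta$ but not on $R$. With $H(x,\xi)=a(x,\xi)+b(x)\cdot\xi$, we have

$$
\partial_t\ell=H(x,\nabla\ell)+a:D^2\ell . \tag{6}
$$

**Lemma 3** *We have $|\nabla\ell|\le CR$. For $t\ge R^{-2}$, we also have $|\partial^\alpha u|\le C_\alpha(R+|x|)^{|\alpha|}u$.*

**Proof** Write $L=\Delta_g+Z$. The Ricci curvature and the covariant derivative of $Z$ are bounded. This implies the gradient inequality $|\nabla P_t\psi|_g\le e^{Ct}P_t|\nabla\psi|_g$ for $\psi\in C_b^1$ (Wang 2014, Sect. 2.3). Apply it to $\psi_N=(e^{-R\eta\cdot x}+1/N)^{-1}$, which satisfies $|\nabla\psi_N|\le CR\psi_N$. Letting $N\to\infty$ proves the first bound.

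Let $\rho=(R+|x|)^{-1}$ and $0\le\tau\le\rho^2$. By Jensen's inequality,

$$
\ell(t,x)\ge\ell(t-\tau,x)-CR\,\mathbb E_x|X_\tau-x|\ge\ell(t-\tau,x)-C .
$$

Hence $u\le Cu(t,x)$ on $[t-\rho^2,t]\times\{y:|y-x|\le\rho\}$. After rescaling this cylinder to unit size, the coefficients are bounded in every $C^k$. Interior parabolic Schauder estimates give the second bound. □

For a Lipschitz path $\gamma$, put $\mathcal A_\tau(\gamma)=\frac14\int_0^\tau|\dot\gamma-b(\gamma)|_g^2\,dt$.

**Lemma 4** *Let $0\le\tau\le t\le2$.*

*(i) Every Lipschitz path satisfies*

$$
\ell(t,\gamma(0))\ge\ell(t-\tau,\gamma(\tau))-\mathcal A_\tau(\gamma)-CR^{1/2}(1+R\tau).
$$

*(ii) For each $(t,x)$ there is a path on $[0,t]$ with $\gamma(0)=x$ and $|\dot\gamma|\le C(R+|x|)$ such that, whenever $R\tau$ is an integer,*

$$
\ell(t,x)\le\ell(t-\tau,\gamma(\tau))-\mathcal A_\tau(\gamma)+CR^{3/2}\tau .
$$

**Proof** Let $N=R^{3/2}$ and

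$$
\ell^+(t,y)=\max_x\{\ell(t,x)-\tfrac N2|x-y|^2\},\qquad
\ell^-(t,y)=\min_x\{\ell(t,x)+\tfrac N2|x-y|^2\}.
$$

These functions are $CR$-Lipschitz in $y$, and $|\ell^\pm-\ell|\le CR^{1/2}$.

Suppose a smooth $\phi$ touches $\ell^+$ from above at $(t,y)$, and let $x$ be a maximizer. Then $\partial_t\phi=\partial_t\ell(t,x)$, $\nabla\phi=\nabla\ell(t,x)=N(x-y)$ and $D^2\ell(t,x)\le NI$. In particular $|x-y|\le CR^{-1/2}$, and (6) gives

$$
\partial_t\phi\le H(y,\nabla\phi)+CR^2|x-y|+CN\le H(y,\nabla\phi)+CR^{3/2}.
$$

So $\ell^+-CR^{3/2}t$ is a viscosity subsolution of $\partial_tw=H(y,\nabla w)$. In the same way, $\ell^-+CR^{3/2}t$ is a supersolution.

Consider the control system $\dot\gamma=b+2a\zeta$ with $|\zeta|\le\Lambda$ and running cost $a(\gamma,\zeta)$. Its total cost is $\mathcal A_\tau(\gamma)$, and its Hamiltonian equals $H$ for $|\xi|\le\Lambda$. For compact controls and Lipschitz data, the value function lies above every continuous subsolution and below every continuous supersolution with the same initial value (Bardi and Capuzzo-Dolcetta 1997, Sect. III.3). For every $\Lambda\ge CR$ we therefore have

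$$
\Big|\ell(t,x)-\sup_{\zeta}\{\ell(t-\tau,\gamma(\tau))-\mathcal A_\tau(\gamma)\}\Big|\le CR^{1/2}(1+R\tau),
$$

with $C$ independent of $\Lambda$. Letting $\Lambda\to\infty$ gives (i). For (ii), take $\Lambda=CR$ and concatenate almost optimal paths of duration $1/R$, using $\zeta=0$ on any remaining interval. The speed bound follows from Gronwall's lemma. □

**Proposition 1** *Every $Q\in\mathfrak g$ has order at most two.*

**Proof** Suppose that $Q$ has order $k\ge3$ and principal symbol $q(x,\xi)$. Choose $x_0$ such that the polynomial $q(x_0,\cdot)$ is nonzero.

Take a sequence of powers of two, $R\to\infty$, along which $b(R\,\cdot)/R$ converges locally uniformly to some $\bar b$. By (D.2), $\bar b$ is Lipschitz, vanishes at $0$, is smooth elsewhere, and satisfies

$$
|D\bar b(y)-D\bar b(y')|\le C|y-y'|/|y|,\qquad y,y'\ne0. \tag{7}
$$

Fix $\eta\neq0$, and let $\gamma_R$ be the path of Lemma 4(ii) for $(t,x)=(1+2/R,x_0)$. We pass to further subsequences when needed. They may depend on $\eta$, but $\bar b$ does not.

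*Step 1: distances of order $R$.* The paths $\gamma_R/R$ converge uniformly on $[0,1]$ to a Lipschitz path $y$ with $y(0)=0$. Put

$$
J(y)=\eta\cdot y(1)-\frac14\int_0^1|\dot y-\bar b(y)|^2dt .
$$

The integrand vanishes almost everywhere on $\{y=0\}$, and $a(R\,\cdot)\to I$ locally uniformly away from $0$. Lemma 4(ii) and weak lower semicontinuity therefore give $\limsup R^{-2}\ell(1+2/R,x_0)\le J(y)$. For any Lipschitz path $y'$ starting at $0$, Lemma 4(i) applied to $x_0+Ry'$ shows that the lower limit is at least $J(y')$. Hence $y$ maximizes $J$.

The paths $y'(t)=\kappa t\eta$ with small $\kappa$ show that $J(y)>0$. Together with Lemma 3, this gives

$$
\ell(1+s/R,x)\ge cR^2 \tag{8}
$$

for large $R$, locally uniformly in $(s,x)$.

Let $t_0<1$ be the last zero of $y$. On $(t_0,1]$ the Euler–Lagrange equations read

$$
\dot y=2\zeta+\bar b(y),\qquad\dot\zeta=-D\bar b(y)^\top\zeta,\qquad\zeta(1)=\eta . \tag{9}
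$$

Since $D\bar b$ is bounded, $\zeta$ has a limit $\omega_\eta\ne0$ at $t_0$.

If $t_0>0$, optimality forces $y=0$ on $[0,t_0]$. Replacing $y$ by a segment on $[t_0-\theta,t_0+\theta]$ then lowers the cost on that interval from $\theta|\omega_\eta|^2+O(\theta^2)$ to $\theta|\omega_\eta|^2/2+O(\theta^2)$, which is impossible. So $t_0=0$, $\dot y(0)=2\omega_\eta$, and $|y(t)|\ge c_\eta t$ on $[0,1]$.

*Step 2: bounded distances.* By Lemma 3, the functions

$$
B_R(s,x)=R^{-1}\{\ell(1+s/R,x)-\ell(1,0)\}
$$

are locally equi-Lipschitz. Let $B$ be a locally uniform limit. Lemma 4(i) gives, for every Lipschitz curve $c$,

$$
B(s,c(0))\ge B(s-\tau,c(\tau))-\frac14\int_0^\tau|\dot c|_g^2 . \tag{10}
$$

Call $c$ *calibrated from* $(s,c(0))$ if equality holds for all $\tau\ge0$. Such a curve minimizes energy, so it is a geodesic.

Rescaled limits of the paths in Lemma 4(ii) give equality in (10) at integer $\tau$, and hence at all $\tau$. There is thus a calibrated curve from every point. In particular $\gamma_R(\cdot/R)$ converges to a geodesic $c_\eta$ calibrated from $(2,x_0)$. Write $\dot c_\eta(0)=2a(x_0)\xi_\eta$.

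At a point where $B$ is differentiable, (10) gives $\partial_sB\ge v\cdot\nabla B-|v|_g^2/4$ for all $v$. Equality holds for the initial velocity of a calibrated curve. Hence, at such a point,

$$
\partial_sB=a(x,\nabla B),\qquad\dot c(0)=2a\nabla B . \tag{11}
$$

By (6), $\partial_sB_R=a(x,\nabla B_R)+R^{-1}LB_R$. So $a(x,\nabla B_R)\to a(x,\nabla B)$ in distributions. Since $a$ is positive definite, $\nabla B_R\to\nabla B$ strongly in $L^2_{\rm loc}$.

The ratios $r_\alpha=R^{-|\alpha|}(\partial^\alpha u/u)(1+s/R,x)$ are locally bounded and satisfy

$$
r_{\alpha+e_i}=R^{-1}\partial_ir_\alpha+r_\alpha\,\partial_iB_R .
$$

By induction, $r_\alpha$ converges weakly to $(\nabla B)^\alpha$. Therefore $R^{-k}Qu/u$ converges weakly to $q(x,\nabla B)$.

*Step 3: the commutation relation.* Let $1<s<3$, and let $x$ range over a compact set. By (2),

$$
Qu(1+s/R,x)=\mathbb E_x\big[(Qu)(s/R,X_1)\big].
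$$

On an annulus $c'R\le\langle z\rangle\le C'R$, condition (3) and Lemma 3 give $|Qu(s/R,z)|\le CR^2u(s/R,z)$. Everywhere, Lemma 3 and (4) give $|Qu(s/R,z)|\le C(R+|z|)^ke^{CR\langle z\rangle}$.

If $c'$ is small, the inner region contributes at most $e^{cR^2}$, with $c$ as in (8). If $C'$ is large, the outer region contributes at most $1$, by (4). Using (8), we obtain

$$
|Qu(1+s/R,x)|\le CR^2u(1+s/R,x).
$$

Since $k\ge3$, it follows that $q(x,\nabla B)=0$ almost everywhere on $(1,3)\times\mathbb R^p$.

Let $0<\tau<1$. Approach $(2-\tau,c_\eta(\tau))$ by points where this relation and (11) hold. A subsequence of their calibrated geodesics converges to a geodesic calibrated from that point. Its concatenation with $c_\eta|_{[0,\tau]}$ is calibrated, so it has no corner. Thus $q$ vanishes at the position and momentum of $c_\eta$ at time $\tau$. Letting $\tau\to0$ gives

$$
q(x_0,\xi_\eta)=0 . \tag{12}
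$$

*Step 4: intermediate distances.* Let $\tau\in[2/R,1]$ be a power of two, and put $z=\gamma_R(\tau)$ and $z'=\gamma_R(\tau/2)$. Compare $\gamma_R$ on $[0,\tau]$ with a minimizing geodesic from $x_0$ to $z$ of the same duration. Along both paths, the speed is $O(R)$, and the position and the drift are $O(R\tau)$. Dropping the drift therefore changes either action by $O(R^2\tau^2)$. The two parts of Lemma 4 give

$$
2d(x_0,z')^2+2d(z',z)^2\le d(x_0,z)^2+CR^2\tau^2(\tau+R^{-1/2}).
$$

Put $v_R(\tau)=\gamma_R(\tau)/(R\tau)$. Lemma 2(iii) and the parallelogram identity yield

$$
|v_R(\tau/2)-v_R(\tau)|^2\le C\{(R\tau)^{-\epsilon}+\tau+R^{-1/2}\}.
$$

Take square roots and sum over the dyadic scales between $2^i/R$ and $2^{-j}$. There are $O(\log R)$ of them. Letting $R\to\infty$, we get

$$
|2^{-i}c_\eta(2^i)-2^jy(2^{-j})|\le C(2^{-i\epsilon/2}+2^{-j/2}).
$$

Hence $2^{-i}c_\eta(2^i)\to2\omega_\eta\ne0$. By Lemma 2(i),

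$$
(x_0,\xi_\eta)\in\mathcal O,\qquad\Xi(x_0,\xi_\eta)=\omega_\eta . \tag{13}
$$

*Step 5: varying $\eta$.* The zero set of $q(x_0,\cdot)$ is Lebesgue null and $\Xi$ is smooth. By (12) and (13), the set $\{\omega_\eta:\eta\ne0\}$ is null.

Let $(y,\zeta)$ and $(y',\zeta')$ be the solutions of (9) obtained for $\eta$ and $\eta'$, and put $F(t)=\sup_{[0,t]}|\zeta-\zeta'|$. Then $|y(t)-y'(t)|\le CtF(t)$. Since $|y(t)|\ge c_\eta t$, (7) gives $|\dot\zeta-\dot\zeta'|\le C_\eta F(t)$. By Gronwall's lemma,

$$
|\eta-\eta'|\le C_\eta|\omega_\eta-\omega_{\eta'}|,
$$

with $C_\eta$ independent of $\eta'$. On each set $\{\eta:C_\eta\le N\}$, the vector $\eta$ is therefore a Lipschitz function of $\omega_\eta$. So $\mathbb R^p\setminus\{0\}$ is a countable union of null sets, a contradiction. □

### 6.3 Flatness of the metric

Let $Q\in\mathfrak g$ have second-order coefficient $\sigma\in\mathcal S^0$. Proposition 1 applies to $[L,Q]$, whose third-order symbol is $\{a,\sigma\}$. Hence

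$$
\{a,\sigma\}=0 . \tag{14}
$$

For $a=I$, (14) reads $\mathsf D\sigma=0$ with $\mathsf D=\xi\cdot\nabla_x$. Since $\sigma$ is quadratic in $\xi$, this gives

$$
0=\mathsf D^3\partial_{\xi_i}\partial_{\xi_j}\partial_{\xi_k}\sigma=-6\,\partial_{x_i}\partial_{x_j}\partial_{x_k}\sigma .
$$

We recover the classical fact that such a $\sigma$ is polynomial in $x$. In particular, for $a=I$, a bounded solution of (14) on $\mathbb R^p\setminus\{0\}$ is constant.

**Proposition 2** *Suppose that $\sigma\in\mathcal S^0$ satisfies (14) and is not a constant multiple of $a$. Then there is an isometry $\Phi$ from $(\mathbb R^p,g)$ onto Euclidean space, and $\Phi,\Phi^{-1}\in\mathcal S^1$.*

**Proof** *Step 1: the value at infinity.* Along some sequence $R\to\infty$, the fields $\sigma(R\,\cdot)$ converge in $C^\infty_{\rm loc}(\mathbb R^p\setminus\{0\})$. By the preceding remark, the limit is a constant matrix $S$. By (14), $\sigma$ is constant along geodesics. Evaluating it at the times $R$ gives $\sigma=\Xi^\top S\,\Xi$ on $\mathcal O$.

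Every fibre of $\mathcal O$ is open, and it is nonempty because a geodesic ray starts from every point. If $S$ were scalar, $\sigma$ would thus be a constant multiple of $a$. So $S$ is not scalar.

Let $\lambda$ be the smallest eigenvalue of $S$, and rotate the coordinates so that $Se_1=\lambda e_1$. Put $T=\sigma-\lambda a$ and $T_\infty=S-\lambda I\neq0$. Then $T=\Xi^\top T_\infty\Xi\ge0$ on $\mathcal O$. Where $\Xi=e_1$, the quadratic form $T(x,\cdot)$ has a local minimum. Therefore

$$
T(x)\xi=0\qquad\text{whenever }\Xi(x,\xi)=e_1 . \tag{15}
$$

*Step 2: coordinates on a half-space.* Let $x\in\mathcal U$ and $|\omega-e_1|<1/4$. By Lemma 2(ii) and the contraction principle, $\Xi(x,\xi)=\omega$ has a unique solution $\xi(x,\omega)$ with $|\xi-e_1|\le1/2$, and this solution is smooth. The identities $\{\Xi_i,\Xi_j\}=0$ say that $\partial_x\xi$ is symmetric.

The set $\mathcal U$ is the epigraph of a $\frac13$-Lipschitz function, so it is simply connected. There are thus functions $z_j$ on $\mathcal U$ with $\nabla z_j=\partial_{\omega_j}\xi(x,e_1)$. They satisfy $Dz=I+O(|x|^{-\epsilon})$, and homogeneity gives $\nabla z_1=\xi(x,e_1)$.

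The map $z(x)-x$ is $Cr^{-\epsilon}$-Lipschitz on $\mathcal U$. Extend it to $\mathbb R^p$ with the same constant. For large $r$, the extended $z$ is a bi-Lipschitz bijection, and $z_1$ is bounded above outside $\mathcal U$. Hence $z(\mathcal U)$ contains a half-space $\{z_1>r'\}$. Let $\Psi$ be the inverse of $z$ on this half-space.

Expand $a(x,\xi(x,\omega))=|\omega|^2$ to first order at $\omega=e_1$. Expand $T(x,\xi(x,\omega))=\omega^\top T_\infty\omega$ to second order, using (15). This gives

$$
\nabla z_1^\top a\,\nabla z_j=\delta_{1j},\qquad\nabla z_i^\top T\,\nabla z_j=(T_\infty)_{ij}. \tag{16}
$$

So the $z_1$-lines are unit-speed geodesics, orthogonal to the level sets of $z_1$, whose covectors satisfy $\Xi=e_1$. Prolonging these geodesics extends $\Psi$ to a smooth map on all of $\mathbb R^p$.

*Step 3: continuation.* Write $z=(z_1,z')$, with dual variables $(\zeta_1,\zeta')$. Call $t$ *good* if $\Psi$ is a local diffeomorphism on $\{z_1>t\}$ and, for each fixed $z_1>t$, the metric $\Psi^*g$ tends to $I$ as $|z'|\to\infty$. The value $r'$ is good.

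Let $t\le r'$ be good. By the Gauss lemma, the pull-back of $a$ to $\{z_1>t\}$ has the form $\zeta_1^2+h(z,\zeta')$. By (15), the pull-back of $T$ does not involve $\zeta_1$. Thus (14) becomes

$$
2\zeta_1\partial_{z_1}T+\nabla_{\zeta'}h\cdot\nabla_{z'}T-\nabla_{z'}h\cdot\nabla_{\zeta'}T=0 .
$$

Only the first term contains $\zeta_1$, so $\partial_{z_1}T=0$. By (16), $T=T_\infty$ throughout. The remaining equation says that $h(z,\zeta')$ is constant when $z'$ moves in the direction $T_\infty\zeta'$. Going to infinity along that line gives $h=|\zeta'|^2$ whenever $T_\infty\zeta'\ne0$, and by continuity for all $\zeta'$. Hence $\Psi$ is a local isometry on $\{z_1>t\}$.

At $z_1=t$, the Jacobi fields $\partial_j\Psi$ along the $z_1$-lines are therefore orthonormal and have zero covariant derivative. The curvature is bounded, so they stay independent for $z_1>t-\theta$, where $\theta>0$ does not depend on $t$. As $|z'|\to\infty$, these geodesic segments go to infinity, since they stay within a bounded distance of $\Psi(r'+1,z')$. The curvature along them then tends to zero, so $\Psi^*g\to I$. Thus $t-\theta$ is good.

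It follows that $\Psi$ is a local isometry on the whole Euclidean space. It is therefore a covering map, and hence a diffeomorphism. Put $\Phi=\Psi^{-1}$. Both maps are Lipschitz, and $\partial_i\partial_j\Phi=\sum_k\Gamma_{ij}^k\partial_k\Phi$. Repeated differentiation gives $\Phi,\Phi^{-1}\in\mathcal S^1$. □

### 6.4 Linearity of the drift

**Proposition 3** *Assume (D.3) and $a=I$. Suppose that some element of $\mathfrak g$ has a second-order coefficient which is not a multiple of $I$. Then every element of $\mathfrak g$ has a constant second-order coefficient and an affine first-order coefficient. The eigenvalues of $Db$ have negative real parts.*

**Proof** We use repeatedly that a function which tends to zero at infinity, and does not depend on one of the coordinates, vanishes identically.

*Step 1.* By Sect. 6.3, every $Q\in\mathfrak g$ has the form $S:D^2+v\cdot\nabla$ with $S$ constant. Put $w=v-Sb$ and $\Omega=Db-Db^\top$. A direct computation gives

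$$
[L,Q]=S'\!:D^2+(Lv-Qb)\cdot\nabla,\qquad S'=Dw+Dw^\top+S\Omega-\Omega S, \tag{17}
$$

and $S'$ is constant too. Choose an orthonormal basis in which $S=\operatorname{diag}(s_1,\dots,s_p)$. The diagonal entries of $S'$ show that $\partial_iw_i$ is constant. So $D^2w_i$ does not depend on $x_i$, and it vanishes. We have proved that

$$
v-Sb\ \text{ is affine for every }Q\in\mathfrak g. \tag{18}
$$

*Step 2.* Now take $S$ not scalar. By (17), $\Omega_{ij}$ is constant when $s_i\ne s_j$. If $s_i=s_j$, choose $k$ with $s_k\ne s_i$. The identity $\partial_k\Omega_{ij}+\partial_i\Omega_{jk}+\partial_j\Omega_{ki}=0$ shows that $\nabla\Omega_{ij}$ does not depend on $x_k$, so it vanishes. Hence $\Omega$ is constant.

Put $U=|b|^2/4+(\operatorname{div}b)/2\in\mathcal S^2$ and $\varphi=\operatorname{tr}(S\,Db)+b^\top Sb/2+b\cdot w$. Then

$$
Lv=2S\nabla U+S\Omega b+Dw\,b,\qquad Qb=\nabla\varphi+\Omega Sb+\Omega w-Dw^\top b .
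$$

Consequently

$$
Lv-Qb-S'b=2S\nabla U-\nabla\varphi-\Omega w .
$$

This field is affine, by (18) applied to $[L,Q]$. Taking its curl shows that $(s_i-s_j)\partial_i\partial_jU$ is constant. Given $i$, choose $j$ with $s_j\ne s_i$. Then $D^2\partial_iU$ does not depend on $x_j$, so it vanishes. Thus $U$ is a polynomial of degree at most two.

*Step 3.* Put $\pi_j=\partial_j+b_j/2$, so that $L=\sum_j\pi_j^2-U$. Let $\mathfrak h$ be the complex span of the operators $1$, $x_j$ and $\pi_j$. Commutators in $\mathfrak h$ are scalars, and they define a nondegenerate alternating form on $\mathfrak h/\mathbb C$. By Step 2, the map $\operatorname{ad}_L=[L,\cdot]$ preserves $\mathfrak h$. By the Jacobi identity it is skew for this form. Its spectrum on $\mathfrak h/\mathbb C$ is therefore symmetric under $\lambda\mapsto-\lambda$, with multiplicities.

For $F\in\mathfrak h$, put $F_t=e^{-t\operatorname{ad}_L}F$. Differentiating $P_sF_sP_{t-s}\psi$ in $s$ gives

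$$
FP_t\psi=P_tF_t\psi,\qquad\psi\in C_c^\infty . \tag{19}
$$

As $t\to\infty$, the left side tends to $\mu(\psi)\,F1$ in distributions.

Suppose that $[L,F]=i\theta F+c$ with $\theta$ real and $F$ not scalar. If $\theta=0$, then $F_t=F-ct$, and (19) forces $c=0$. If $\theta\ne0$, we can make $c=0$ by adding a constant to $F$. Letting $t\to\infty$ in (19) along times with $e^{i\theta t}=1$ gives

$$
\mu(\psi)\,F1=\mu(F\psi).
$$

So $F1$ is constant, and $F-F1$ is a nonzero constant complex vector field $\beta\cdot\nabla$ with $\mu(\beta\cdot\nabla\psi)=0$ for all $\psi$. Then $\mu$ is invariant under translations along a line, which is impossible.

Hence $\operatorname{ad}_L$ has no imaginary eigenvalue on $\mathfrak h/\mathbb C$. The sum $\mathfrak h_+$ of its generalized eigenspaces in $\mathfrak h$ with $\operatorname{Re}\lambda>0$ therefore has dimension $p$. For $F\in\mathfrak h_+$ we have $F_t\to0$, so (19) gives $F1=0$. Thus $\mathfrak h_+$ consists of constant vector fields, and by dimension it contains all of them.

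It follows that $b_j/2=\pi_j-\partial_j$ is a multiplication operator in $\mathfrak h$, so $b$ is affine. The map $\operatorname{ad}_L$ acts on $\mathfrak h_+$ as $-Db$, which gives the sign of the eigenvalues. The remaining assertion follows from (18). □

### 6.5 Proofs of the main results

**Proof of Theorem 1** The bound on the order is Proposition 1.

Suppose first that some $Q\in\mathfrak g$ has a second-order coefficient which is not a constant multiple of $a$. Use the map of Proposition 2 as coordinates. It preserves the classes $\mathcal S^k$ and $\mathcal E$, so Proposition 3 applies. After a further affine change, $L=L_A$, and every element of $\mathfrak g$ has the form $Q=S:D^2+(Mz+c)\cdot\nabla$.

Applying (2) to linear functions gives $Me^A=e^AM$ and $e^Ac=c$, so $c=0$. For quadratic $\psi$, we have $\mu(Q\psi)=\mu(QP^n\psi)\to0$. This gives $2S+M+M^\top=0$, so (i) holds.

In the remaining case, $\mathfrak g$ is the direct sum of $\mathbb RL$ and the vector fields it contains. These include $\mathfrak k$, by Lemma 2(iv). Conversely, let $w\in\mathfrak g$ be a vector field, and let $T_s^w$ denote composition with its flow. For $\psi\in C_c^\infty$, the derivative of $T^w_{-s}PT^w_s\psi$ in $s$ vanishes. So the flow commutes with $P$ and preserves $\mu$.

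The second-order coefficient of $[L,w]$ is a constant multiple of $a$. The flow therefore multiplies all distances by $e^{\kappa s}$ for some constant $\kappa$. A strict contraction cannot preserve a probability measure with a density, so $\kappa=0$. Thus $w\in\mathfrak k$. We conclude that $\mathfrak g=\mathbb RL\oplus\mathfrak k$ and $[\mathfrak k,\mathfrak g]\subset\mathfrak k$.

Let $G$ be the group of isometries commuting with $P$. It is a closed subgroup of the isometry group, with Lie algebra $\mathfrak k$. Its elements preserve $\mu$, so each maps a fixed ball of mass greater than $1/2$ to a ball which meets it. By the Arzelà–Ascoli theorem, $G$ is compact.

Conjugation by $T_s^w$ acts on the finite-dimensional space $\mathfrak g$ as $e^{s\operatorname{ad}_w}$, and so it preserves $L+\mathfrak k$. Average the conjugates of $L$ over the identity component of $G$. The result $L_0\in L+\mathfrak k$ commutes with $\mathfrak k$, which proves (ii). □

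**Proof of Theorem 2** The time-one transition law of $L_A$ is $N(e^Az,\,I-e^Ae^{A^\top})$, so (G) implies $P=\tilde P$. Under (R), let $P^0_t$ be the semigroup of $L_0$. Then $P_t=P_t^0T_t^V$ and $\tilde P_t=P_t^0T_t^{\tilde V}$, so again $P=\tilde P$.

Conversely, let $P=\tilde P$, so that $\tilde L\in\mathfrak g$. In case (i) of Theorem 1, $\tilde L=L_{\tilde A}$, and equality of the conditional means gives (G).

In case (ii), $\tilde L=cL_0+\tilde V$ with $c>0$ and $\tilde V\in\mathfrak k$. Hence

$$
T_1^VP_1^0=T_1^{\tilde V}P_c^0 .
$$

The flows and $P_t^0$ preserve $\mu$, so $P_1^0\psi$ and $P_c^0\psi$ have the same norm in $L^2(\mu)$. Take a nonzero $\psi\in C_c^\infty$. By Lemma 1, $P_t^0\psi$ is nonzero, and it vanishes at infinity, so it is not constant. Since the transition densities are positive, Jensen's inequality shows that its norm is strictly decreasing in $t$. Thus $c=1$.

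Now $P_1^0(T_1^V\psi-T_1^{\tilde V}\psi)=0$ for every $\psi\in C_c^\infty$. By Lemma 1 the two flows coincide at time one, which is (R). □

**Proof of Corollary 1** Every alias is of type (R), so $\tilde a=a$ and $V\ne\tilde V$. If $V\ne0$, it is a nonzero Killing field commuting with $L$. If $V=0$, then $\tilde V$ is such a field.

Conversely, suppose that a nonzero Killing field commutes with $L$. Its flow lies in the group $G$, whose compactness was proved above using only (D.3). The closure of the flow is a nontrivial torus preserving $L$, and it contains a circle. Let $w$ generate that circle with period $\delta$. By Lemma 2(iv), $L+w$ satisfies (D.1)–(D.2), and it is an alias. □

**Proof of Corollary 2** Suppose that an alias exists. If $X$ is a transformed OU process, the change of variables is an isometry between constant metrics, so it is affine. Then $f$ is Gaussian, and in particular elliptically symmetric.

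Otherwise, Corollary 1 gives a nonzero Killing field preserving $\mu$. This field is affine and divergence free. In both cases a nonzero affine field annihilates $f$, so the functions in the statement are linearly dependent. In the plane, a nonzero Killing field of a constant metric which preserves a probability measure generates the rotations about a point. This gives the last assertion. □

**Proof of Theorem 3** The set $\Theta$ is compact for locally uniform convergence of all derivatives. By stability of stochastic differential equations with uniformly Lipschitz coefficients, $m_\vartheta(x,\psi_k)$ is jointly continuous in $(\vartheta,x)$. Each family $\{\chi_k\,m_\vartheta(\cdot,\psi_k):\vartheta\in\Theta\}$ is therefore compact in $C_0$.

Since $h_n\to0$, kernel smoothing changes these functions, and $\chi_k$ itself, by $o(1)$ uniformly. The ergodic theorem then shows that, almost surely and uniformly on $\Theta$,

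$$
M_n(\vartheta)\to\sum_{k\ge1}2^{-k}\Big|\int\chi_k(x)\{m(x,\psi_k)-m_\vartheta(x,\psi_k)\}f(x)\,dx\Big|.
$$

The limit is continuous. As $f>0$, it vanishes exactly at $(a,b)$ and its aliases in $\Theta$. Every limit point of $(\hat a_n,\hat b_n)$ is such a zero, and Corollary 1 completes the proof. □
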